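# How Long Should a Phase Be? Tight Regret Bounds for Learning to Crawl

Claude

*Autonomous unpublished manuscript*

## Abstract

A web crawler has to divide a limited bandwidth among pages whose change rates it learns from one bit per visit. Upadhyay et al. (2020) proved that explore-then-commit has regret $O(\sqrt T)$ for this problem, and asked whether the rate is tight for all *phased* strategies, which revise their Poisson refresh rates only between phases. We answer this question with matching upper and lower bounds in terms of the phase length $\ell$. If utility is computed by the steady-state formula used in their analysis, the minimax regret is $\Theta(\ell+\min\{\sqrt T,\ \ell^{4/7}T^{3/7}\})$. If it is the actual number of requests served fresh, the minimax regret on the hardest ranges of change rates is $\Theta(\ell+\min\{\sqrt T,\ \ell^2\})$ for $\ell\ge\sqrt{\log T}$. For phases of logarithmic length, these rates are $T^{3/7}\log^{4/7}T$ and $\log^2T$. Both improvements come from reacting to the most recent refreshes. If the crawler must fix its rates a logarithmic time in advance, the minimax regret is $\Theta(\sqrt T)$ in both senses, however often the rates change.

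## 1 Introduction

A search engine answers requests from cached copies of webpages, and a crawler refreshes these copies as the pages change. When changes and requests are Poisson processes with known rates, Azar et al. (2018) compute the best Poisson refresh rates efficiently. Upadhyay et al. (2020) introduced the version in which the change rates are unknown and a refresh reveals only whether the page has changed. They showed that explore-then-commit (ETC) has regret $O(\sqrt T)$. They also argued that a learner should work in phases of a logarithmic burn-in length, so that its utility can be computed from the steady state of the cache. In their experiments a phased $\varepsilon$-greedy algorithm outperformed ETC, and they left open whether any phased strategy improves on $\sqrt T$.

The question has two readings. Regret is defined through the *actual* utility, but it is analysed and measured through the *steady-state* utility. The two agree up to a constant for ETC and differ for strategies with many phases. We determine the minimax rate under both.

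| Minimum phase length | Steady-state regret | Actual regret |
|---|---|---|
| $\sqrt{\log T}\le\ell\le T^{1/8}$ | $\ell^{4/7}T^{3/7}$ | $\ell^2$ |
| $T^{1/8}\le\ell\le T^{1/4}$ | $\sqrt T$ | $\ell^2$ |
| $T^{1/4}\le\ell\le T^{1/2}$ | $\sqrt T$ | $\sqrt T$ |
| $T^{1/2}\le\ell\le T$ | $\ell$ | $\ell$ |

The lower bounds assume that the crawler does not know in advance which pages are worth crawling. The last column also assumes that a single page might deserve the whole bandwidth. When no page can, the minimax actual regret is negative, of order $-T/\ell^2$, for $\ell\ll T^{1/4}$, and is as in the table for $\ell\gg T^{1/4}$.

The hard instances contain a page on the verge of being abandoned. Crawling it at a small rate $\rho$ yields information at rate $\rho^2$, because only two refreshes that fall close together are informative. Uninformative actions are known to force $\sqrt T$ regret in dynamic pricing (Broder and Rusmevichientong 2012) and in linear-quadratic control (Simchowitz and Foster 2020; Ziemann and Sandberg 2021), and our lower bounds start from the same idea. In crawling, however, the cache carries state from one phase to the next. A crawler can use that state to obtain information more cheaply, or to gain utility that pays for exploration. We determine the order of both effects.

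Later work on crawling has studied online estimators under a fixed refresh rate (Avrachenkov, Patil, and Thoppe 2021) and noisy change signals with known parameters (Busa-Fekete et al. 2025). Kolobov, Bubeck, and Zimmert (2020) obtain $O(T^{2/3})$ adversarial regret for general staleness costs by inserting random probes into a periodic schedule. Limited adaptivity is known to change regret exponents in bandits (Perchet et al. 2016; Simchi-Levi and Xu 2019). For the present problem, we know of no earlier lower bound and no earlier improvement on $\sqrt T$.

Section 2 sets up the problem. Section 3 relates the two utilities and bounds the information available to a crawler, and Section 4 treats estimation. Sections 5 and 6 determine the steady-state and the actual regret. Section 7 considers crawlers that fix their rates in advance, and Section 8 concludes. The lemmas are proved in the appendix.

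## 2 Problem Formulation

There are $m\ge2$ pages. Page $i$ is requested at a known Poisson rate $\zeta_i>0$ and changes at an unknown Poisson rate $\xi_i$, and all these processes are independent. The vector $\xi$ lies in $\Xi=[\xi_{\min},\xi_{\max}]^m$, where $\xi_{\min}>0$. For a bandwidth $R>0$, let $\Delta_R=\{\rho\in[0,\infty)^m:\sum_i\rho_i=R\}$.

A *strategy* $\pi$ refreshes page $i$ with Poisson intensity $\rho_i(t)$. The vector $\rho(t)\in\Delta_R$ may depend on the past refresh times, the past observations and independent randomness. A refresh reveals whether the page has changed since its previous refresh.

For $1\le\ell\le T$, a strategy is **$\ell$-phased** if, at the start of each phase, it chooses a duration of at least $\ell$ and a vector in $\Delta_R$ to use for that duration. The last phase is cut off at the horizon $T$.

Let $S_i(t)$ indicate that the copy of page $i$ is fresh. The cache starts empty, so $S_i(0)=0$. The expected number of requests served fresh by time $T$ is $\mathbb E\,U_T$, where
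$$U_T=\sum_i\zeta_i\int_0^TS_i(t)\,dt.$$
We omit the factor $1/m$ used by Upadhyay et al. (2020). Under a constant policy $\rho$, the steady-state utility per unit time is
$$F(\rho)=\sum_if_i(\rho_i),\qquad f_i(x)=\zeta_iq_i(x),\qquad q_i(x)=\frac{x}{x+\xi_i}.$$
Let $\rho^\star$ be the unique maximiser of $F$ on $\Delta_R$, and put $F^\star=F(\rho^\star)$ and $D(\rho)=F^\star-F(\rho)$. We write $F(\rho;\xi)$, $\rho^\star(\xi)$ and so on when the parameter matters. The *actual regret* and the *steady-state regret* are
$$\mathrm{Reg}=\max_{\rho\in\Delta_R}\mathbb E_\rho U_T-\mathbb E_\pi U_T,\qquad \overline{\mathrm{Reg}}=\mathbb E_\pi\int_0^TD(\rho(t))\,dt .$$
Their minimax values over $\ell$-phased strategies and $\xi\in\Xi$ are denoted by $\mathcal M(T,\ell)$ and $\overline{\mathcal M}(T,\ell)$.

Page $i$ is *active* if $\rho^\star_i>0$. Only the lower bounds need the following assumption.

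**Assumption 1.** The set of active pages is not the same at all interior points of $\Xi$.

For example, take unit request rates and $[\xi_{\min},\xi_{\max}]=[1/2,5]$. With $m=2$ and $R=1$, both pages are active at $\xi=(1,1)$, and only the first is active at $(1,4.5)$. With $m=3$ and $R=2$, the third page is active at $(1,1,1)$ but not at $(1,1,4.5)$. In this second example at least two pages are always active.

Throughout, $\|\cdot\|$ is the maximum norm. The positive constants $c,C$ may change from line to line and depend only on $m,R,\zeta,\xi_{\min},\xi_{\max}$. We assume that $T$ exceeds such a constant.

## 3 Utility and Information under Phased Strategies

In this section we describe the optimal policy, compute the contribution of the phase boundaries to the utility, and bound how much a strategy can learn for a given regret.

### 3.1 Steady-State and Actual Utility

Let $\lambda=\max_if_i'(\rho_i^\star)$, and call $g_i=\lambda-f_i'(\rho^\star_i)$ the *gap* of page $i$. By the optimality conditions, active pages have gap zero. Let $\gamma(\xi)$ be the second smallest of the $m$ gaps. If $\gamma(\xi)>0$, exactly one page is active, so $\rho^\star$ is a vertex of $\Delta_R$.

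The first lemma collects standard facts. Its quadratic bound is a version of Lemma 4 of Upadhyay et al. (2020).

**Lemma 1.** *For every $r\in[0,R]^m$,*
$$F^\star-F(r)=\lambda\Big(R-\sum_ir_i\Big)+\sum_ig_ir_i+\sum_i\frac{\zeta_i\xi_i(r_i-\rho_i^\star)^2}{(\xi_i+\rho_i^\star)^2(\xi_i+r_i)}.\tag{1}$$
*The maps $\rho^\star$, $g$ and $\gamma$ are $L$-Lipschitz on $\Xi$ for a constant $L$, and $D(\rho^\star(\hat\xi);\xi)\le C\|\hat\xi-\xi\|^2$ for $\xi,\hat\xi\in\Xi$.*

The statements about $F,\rho^\star,g$ and $D$ also hold when the whole bandwidth is restricted to a nonempty set $A$ of pages. We mark that problem by a subscript $A$.

The next lemma is a continuous-time form of the performance difference identity (Kakade and Langford 2002).

**Lemma 2.** *Run a phased strategy on $[0,H]$ from any state of the cache. Let phase $k$ have start $t_k$, length $\ell_k$ and rates $\rho_{i,k}$. For every fixed $\rho^\circ\in\Delta_R$,*
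$$\mathbb E\,U_H=\mathbb E\int_0^HF(\rho(t))\,dt-\mathbb E\sum_{k,i}\beta_{i,k}(\rho_{i,k}-\rho^\circ_i)\big(S_i(t_k)-q_i(\rho_{i,k})\big)+Z,\tag{2}$$
*where $|Z|\le C$ and*
$$\beta_{i,k}=\frac{\zeta_i\big(1-e^{-(\rho_{i,k}+\xi_i)\ell_k}\big)}{(\rho_i^\circ+\xi_i)(\rho_{i,k}+\xi_i)}.$$

Note that $0\le\beta_{i,k}\le C$, and that $\beta_{i,k}\ge c$ when $\ell_k\ge1$. Applied to constant policies, (2) shows that the benchmark in $\mathrm{Reg}$ is within $C$ of $TF^\star$. The identity also limits what a crawler can gain at the phase boundaries.

**Lemma 3.** *Every $\ell$-phased strategy satisfies*
$$\mathrm{Reg}\ge\tfrac12\overline{\mathrm{Reg}}-CT/\ell^2-C.$$
*There is a constant $C_0$ such that the term $CT/\ell^2$ can be dropped whenever $\gamma(\xi)\ge C_0/\ell$.*

### 3.2 The Price of Information

The lower bounds compare two instances that disagree on whether one page should be crawled.

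**Lemma 4.** *Under Assumption 1 there are a page $j$ and a constant $\eta_0\in(0,1]$ with the following property. For each $\eta\in(0,\eta_0]$ there are $\xi^0,\xi^1\in\Xi$ that differ only in coordinate $j$ and satisfy*
$$\xi^0_j-\xi^1_j=2\eta,\qquad \rho_j^\star(\xi^0)=0,\qquad g_j(\xi^0)\ge c\eta,\qquad\rho^\star_j(\xi^1)\ge c\eta .$$
*If some interior point of $\Xi$ has exactly one active page, we can also arrange that $\gamma(\xi^0)\ge c\eta$.*

A subscript $\nu\in\{0,1\}$ on an expectation or a regret refers to the instance $\xi^\nu$. Put $\alpha=\xi_{\min}/2$. Let $Y(t)=e^{-\alpha w}$, where $w$ is the time since the last refresh of page $j$, and let $Y(t)=0$ before its first refresh. Define
$$I=\mathbb E_0\int_0^T\rho_j(t)Y(t)\,dt,\qquad Q_\nu=\frac1T\,\mathbb E_\nu\Big(\int_0^T\big(\rho_j(t)-\rho_j^\star(\xi^\nu)\big)dt\Big)^2 .$$
Here $I$ bounds the information collected about page $j$, and $Q_\nu$ measures how badly its bandwidth is misallocated. By the Cauchy–Schwarz inequality and (1), $Q_\nu\le C\,\overline{\mathrm{Reg}}_\nu$.

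**Lemma 5.** *There is a constant $c_*>0$ such that every strategy with $\eta^2I\le c_*$ has $Q_0+Q_1\ge cT\eta^2$.*

The phase length enters through the cost of making $I$ large.

**Lemma 6.** *Every $\ell$-phased strategy satisfies*
$$I\le C+C\Big(1+\frac1{\ell\sqrt\eta}\Big)\overline{\mathrm{Reg}}_0 .$$
*With $\ell=1$, the bound holds for all strategies, phased or not.*

Shrink $\eta_0$ so that $c_*/\eta_0^2$ exceeds twice the additive constant in Lemma 6. Lemmas 5 and 6 then show that, for every $\eta\le\eta_0$ and every $\ell$-phased strategy,
$$\overline{\mathrm{Reg}}_0\ge c\,\eta^{-2}\min\{1,\ell\sqrt\eta\}\qquad\text{or}\qquad\max_\nu\overline{\mathrm{Reg}}_\nu\ge c\,T\eta^2.\tag{3}$$

## 4 Parameter Estimation with Random Refresh Times

We use the moment matching estimator of Upadhyay et al. (2020), restricted to intervals of moderate length. Within a given period, call the interval between two consecutive refreshes of a page *usable* if its length lies in $[1/2,2]$. Suppose that page $i$ has usable intervals of lengths $w_1,\dots,w_n$, and that a fraction $\hat p$ of them contain no change. Set
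$$\hat\xi_i=\operatorname*{argmin}_{x\in[\xi_{\min},\xi_{\max}]}\Big|\hat p-\frac1n\sum_{k=1}^ne^{-xw_k}\Big| .$$
If $n=0$, set $\hat\xi_i=\xi_{\min}$.

**Lemma 7.** *Suppose that, given the past, the refresh times in a period are independent of the changes in it. Suppose also that the number of usable intervals of each page in a set $A$ stochastically dominates $\mathrm{Binomial}(B,p)$. Then, given the past, $\omega=\max_{i\in A}|\hat\xi_i-\xi_i|$ satisfies*
$$\mathbf P(\omega\ge x)\le2m\,e^{-cBpx^2},\qquad\mathbb E\,\omega^{2k}\le C(Bp)^{-k}\quad(k=1,2,3).$$
*For the uniform policy $\rho_i=R/m$ run for time $\tau\ge2$, this holds with $A=[m]$ and $Bp\ge c\tau$.*

This gives a Poisson version of ETC. Run the uniform policy for time $\tau=\max\{\ell,\sqrt T\}$, and then play $\rho^\star(\hat\xi)$. By Lemmas 1 and 7, $\overline{\mathrm{Reg}}\le C\tau+CT/\tau$. There are at most two phases, so the two regrets differ by at most $C$ by Lemma 2. Hence
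$$\mathcal M(T,\ell),\ \overline{\mathcal M}(T,\ell)\le C(\ell+\sqrt T).\tag{4}$$

## 5 Paired Probes and the Steady-State Regret

When a rarely crawled page is refreshed just before a phase ends, a second refresh soon afterwards would be informative. Our first algorithm raises its exploration rate in the phases that follow such an event. It combines this with successive elimination (Even-Dar, Mannor, and Mansour 2006).

**Algorithm 1 (paired probes).** Let $N\ge1$ be the least integer with $2^{-N}\le(\ell/T)^{2/7}$. Put $\varepsilon_n=2^{-n}$ and $\varepsilon=\varepsilon_N$. Start with $A_0=A_1=[m]$ and any $\hat\xi^0\in\Xi$. Epoch $n=0,\dots,N-1$ proceeds as follows.

1. Let $\hat\rho=\rho^\star_{A_n}(\hat\xi^n)$. If $n\ge1$, let $A_{n+1}=\{i\in A_n:g_{A_n,i}(\hat\xi^n)\le\varepsilon_n\}$. Let $u\in\Delta_R$ be uniform on $A_{n+1}$, and write $\rho[\mu]=(1-\mu)\hat\rho+\mu u$.
2. Play $B_n=\lceil\varepsilon_n^{-5/2}/\varepsilon\rceil$ blocks, each made of two phases of length $\ell$.
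   - The first phase uses $\rho[\varepsilon_n]$. Mark each refresh of page $i$ independently with probability $\varepsilon_nu_i/\rho[\varepsilon_n]_i$, so that marked refreshes have rates $\varepsilon_nu$.
   - The second phase uses $\rho[\sqrt{\varepsilon_n}]$ if a marked refresh occurred in the last unit of time of the first phase. Otherwise it uses $\rho[0]$.
3. Compute $\hat\xi^{n+1}$ on $A_{n+1}$ from the observations of this epoch.

After the last epoch, play $\rho^\star_{A_N}(\hat\xi^N)$. The algorithm stops whenever it reaches time $T$.

**Theorem 1.** *Under Assumption 1, for all $1\le\ell\le T$,*
$$\overline{\mathcal M}(T,\ell)=\Theta\big(\ell+\min\{\sqrt T,\ \ell^{4/7}T^{3/7}\}\big).$$
*Moreover, every strategy, phased or not, has worst-case steady-state regret at least $cT^{3/7}$.*

**Proof.** *Lower bound.* Take $\eta=\eta_0\min\{T^{-1/4},(\ell/T)^{2/7}\}$ in (3). Then
$$\eta^{-2}\ge\sqrt T,\qquad \ell\eta^{-3/2}\ge\ell^{4/7}T^{3/7},\qquad T\eta^2=\eta_0^2\min\{\sqrt T,\ \ell^{4/7}T^{3/7}\}.$$
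Either alternative in (3) therefore gives the second term. With $\ell=1$, the argument covers all strategies.

For the term $\ell$, fix two instances with different optimal policies. By (1), their values of $D(\rho)$ sum to at least $c$ for every $\rho\in\Delta_R$. The first phase is chosen without data, so it costs at least $c\ell/2$ on one of them.

*Upper bound.* By (4), it suffices to show that Algorithm 1 has $\overline{\mathrm{Reg}}\le C\ell^{4/7}T^{3/7}$ when $\ell\le T^{1/8}$. For the analysis, let all epochs run to completion, even beyond $T$. Let $\omega_n$ be the maximum error of $\hat\xi^n$ on $A_n$.

Consider a block of epoch $n$ with midpoint $t$, and a page $i\in A_{n+1}$. The page obtains a usable interval if it has a marked refresh in $(t-1,t-\frac12]$, no refresh in $(t-\frac12,t]$, and a refresh in $(t,t+1]$. This event has probability at least
$$\big(1-e^{-\varepsilon_nR/(2m)}\big)\,e^{-R/2}\,\big(1-e^{-\sqrt{\varepsilon_n}R/m}\big)\ge c\,\varepsilon_n^{3/2}.$$
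Given the earlier epochs, these events are independent across blocks, and the schedule does not depend on the bits observed during the epoch. Lemma 7 gives
$$\mathbb E\,\omega_n^2\le C\varepsilon_n\varepsilon,\qquad\mathbb E\,\omega_n^6\le C(\varepsilon_n\varepsilon)^3\qquad(1\le n\le N).\tag{5}$$

We first bound the loss from elimination. Let $n\ge1$. If $L\omega_n\le\varepsilon_n$, every page removed in epoch $n$ has a positive true gap in problem $A_n$, so $F^\star_{A_{n+1}}=F^\star_{A_n}$. In every case $\hat\rho$ is supported on $A_{n+1}$, so $F^\star_{A_n}-F^\star_{A_{n+1}}\le D_{A_n}(\hat\rho)\le C\omega_n^2$. Therefore
$$\mathbb E\big[F^\star-F^\star_{A_N}\big]\le C\sum_{n=1}^{N-1}\frac{\mathbb E\,\omega_n^6}{\varepsilon_n^4}\le C\varepsilon^3\sum_{n=1}^{N-1}\frac1{\varepsilon_n}\le C\varepsilon^2 .\tag{6}$$

Next we bound the loss within epoch $n\ge1$. The pages of $A_{n+1}$ have true gaps at most $\varepsilon_n+L\omega_n$ in problem $A_n$. For $\mu\in\{0,\varepsilon_n,\sqrt{\varepsilon_n}\}$, Lemma 1 gives
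$$D_{A_n}(\rho[\mu])\le D_{A_n}(\hat\rho)+\mu R(\varepsilon_n+L\omega_n)+C(\omega_n^2+\mu^2)\le C(\omega_n^2+\mu^2).$$
A block uses $\mu=\sqrt{\varepsilon_n}$ with probability at most $R\varepsilon_n$. By (5), the expected integral of $D_{A_n}$ over a block is thus at most $C\ell\varepsilon_n^2$. The same bound is trivial for $n=0$. The final policy has $\mathbb E\,D_{A_N}\le C\,\mathbb E\,\omega_N^2\le C\varepsilon^2$.

Since $D\le D_{A_n}+F^\star-F^\star_{A_N}$ for policies supported on $A_n$, these bounds and (6) yield
$$\overline{\mathrm{Reg}}\le CT\varepsilon^2+C\ell\sum_{n<N}B_n\varepsilon_n^2\le C\big(T\varepsilon^2+\ell\varepsilon^{-3/2}\big)\le C\ell^{4/7}T^{3/7}.\qquad\blacksquare$$

## 6 Explore-and-Nudge and the Actual Regret

Evenly spaced refreshes keep a page fresher than Poisson refreshes (Cho and Garcia-Molina 2003). A phased Poisson crawler can recover a small part of this advantage by slightly lowering the rate of a page it has just refreshed. We show that this gain can pay for almost all of the exploration.

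**Nudging.** Let $\hat\xi\in\Xi$ and $\hat\rho=\rho^\star(\hat\xi)$. Let $a$ be a page with the largest rate in $\hat\rho$, and let $b\ne a$ satisfy $g_b(\hat\xi)=\gamma(\hat\xi)$. Play blocks of two phases of length $\ell$. The first phase uses $\hat\rho$. If page $a$ was refreshed in the last $h$ time units of the first phase, the second phase moves rate $\kappa/\ell$ from $a$ to $b$. Otherwise it also uses $\hat\rho$.

**Lemma 8.** *There are positive constants $h\le1$, $\kappa\le R/m$, $c_1$ and $C_1$ with the following property. If $\gamma(\hat\xi)\le\kappa/\ell$, then nudging for time $H$ from any state of the cache gives*
$$HF^\star-\mathbb E\,U_H\le H\Big(C_1\|\hat\xi-\xi\|^2-\frac{4c_1}{\ell^2}\Big)+C_1 .$$

**Algorithm 2 (explore-and-nudge).** Let $K\ge2$ be a large constant. Let $\tau$ be the least multiple of $2\ell$ that is at least $K(\ell^2+\log T)$, and let $\Lambda=\lceil K\ell^2\rceil$. Until time $T$, play rounds $n=0,1,\dots$ as follows.

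1. Run the uniform policy for time $\tau_n=2^n\tau$, and compute $\hat\xi^n$ from these observations.
2. If $\gamma(\hat\xi^n)>\kappa/\ell$, commit to the vertex $\rho^\star(\hat\xi^n)$ until time $T$.
3. Otherwise, nudge with $\hat\xi^n$ for time $\Lambda\tau_n$.

**Theorem 2.** *Let $1\le\ell\le T$.*

1. *Algorithm 2 has $\mathrm{Reg}\le C(\ell^2+\log T)$ for every $\xi\in\Xi$. If $\gamma(\xi)=0$, it has $\mathrm{Reg}\le C(\ell^2+\log T)-cT/\ell^2$.*
2. *Suppose that Assumption 1 holds and some interior point of $\Xi$ has exactly one active page. Then, for $\ell\ge\sqrt{\log T}$,*
$$\mathcal M(T,\ell)=\Theta\big(\ell+\min\{\sqrt T,\ \ell^2\}\big).$$
3. *Suppose that Assumption 1 holds and no interior point of $\Xi$ has exactly one active page. Then*
$$c(\ell+\sqrt T)-C\,\frac T{\ell^2}\ \le\ \mathcal M(T,\ell)\ \le\ C(\ell+\sqrt T)-c\,\frac T{\ell^2}.$$

**Proof.** *Part 1.* Until $K$ is fixed at the end, no constant depends on it. Let $\omega_n=\|\hat\xi^n-\xi\|$, with $\omega_n=0$ if $\hat\xi^n$ is never computed. Lemma 7 gives $\mathbb E\,\omega_n^2\le C/\tau_n$ and $\mathbb E\,\omega_n^4\le C/\tau_n^2$.

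Let $W$ be the total time spent nudging. Round $n\ge1$ starts only after a complete nudging period of length $\Lambda\tau_n/2$. Hence the values $\tau_n$ of the rounds that start sum to at most $\tau+2W/\Lambda$. For large $K$, exploration and the additive constants of Lemma 8 therefore cost at most $C\tau+c_1W/\ell^2$.

Let $D_{\rm com}$ be the value of $D$ at the committed vertex, or zero if the algorithm never commits. Summing Lemma 8 over the rounds, and applying Lemma 2 to the committed period, gives
$$\mathrm{Reg}\le C\tau-\frac{2c_1}{\ell^2}\mathbb E\,W+\sum_n\Lambda\tau_n\,\mathbb E\Big(C_1\omega_n^2-\frac{c_1}{\ell^2}\Big)_++T\,\mathbb E\,D_{\rm com}.$$
We have $(y-z)_+\le y^2/z$ for $y\ge0$ and $z>0$. So the sum is at most $C\Lambda\ell^2\sum_n\tau_n^{-1}$, which is at most $C\ell^2$ because $\Lambda\le2\tau$. Thus
$$\mathrm{Reg}\le C\tau-\frac{2c_1}{\ell^2}\mathbb E\,W+T\,\mathbb E\,D_{\rm com}.\tag{7}$$

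Suppose first that $\gamma(\xi)>0$. Then $\rho^\star$ is a vertex, and committing to a different vertex in round $n$ requires $\omega_n\ge R/L$. For large $K$, Lemma 7 gives $\mathbb E\,D_{\rm com}\le C\sum_ne^{-c\tau_n}\le C/T$. Hence $\mathrm{Reg}\le C\tau$.

Now suppose that $\gamma(\xi)=0$. Committing in round $n$ requires $L\omega_n>\kappa/\ell$. By Markov's inequality, the probability of ever committing is at most $C\ell^2/\tau\le C/K\le1/2$. If the algorithm never commits, then $T\le\tau+2W$. So $\mathbb E\,W\ge(T-\tau)/4$. By Lemma 1,
$$\mathbb E\,D_{\rm com}\le C\sum_n\mathbb E\,\omega_n^2\le \frac{C}{K\ell^2}.$$
For large $K$, (7) gives $\mathrm{Reg}\le C\tau-c_1T/(4\ell^2)$. Fixing $K$ proves Part 1.

*Part 2.* The upper bound follows from Part 1 and (4). For the lower bound, take $\eta=\max\{K'/\ell,\ T^{-1/4}\}$ with a large constant $K'$. Since $\ell\ge\sqrt{\log T}$, we have $\eta\le\eta_0$ for large $T$. Use the instances of Lemma 4 with $\gamma(\xi^0)\ge c\eta\ge C_0/\ell$.

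As $\ell\sqrt\eta\ge1$ and $T\eta^2\ge\eta^{-2}$, (3) leaves two cases.

- If $\overline{\mathrm{Reg}}_0\ge c\eta^{-2}$, the second claim of Lemma 3 gives $\mathrm{Reg}_0\ge c\eta^{-2}/2-C$.
- If $\overline{\mathrm{Reg}}_1\ge cT\eta^2$, the first claim of Lemma 3 and the inequality $T/\ell^2\le T\eta^2/K'^2$ give $\mathrm{Reg}_1\ge cT\eta^2/4-C$ for large $K'$.

In both cases the worst-case regret is at least $c\eta^{-2}-C$. For large $T$, this is at least a constant multiple of $\min\{\ell^2,\sqrt T\}$. The term $\ell$ matters only when $\ell\ge\sqrt T$, and there it follows from Theorem 1 and Lemma 3.

*Part 3.* Here $\gamma=0$ on the interior of $\Xi$, and on all of $\Xi$ by continuity. The upper bound follows from Part 1 when $\ell\le T^{1/4}$. When $\ell\ge T^{1/4}$, it follows from (4) because $T/\ell^2\le\sqrt T$.

The lower bound follows from Theorem 1 and Lemma 3 when $\ell\ge T^{1/8}$. For smaller $\ell$ it follows from Lemma 3 alone, because $\ell+\sqrt T\le2T/\ell^2$. $\blacksquare$

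## 7 Strategies That Give Notice

Both algorithms react to refreshes made in the last unit of time before a phase begins. A minimum phase length only limits how often they can do so. To exclude such reactions, say that a strategy **gives notice $d$** if $\rho(t)$ is determined by the history up to time $(t-d)_+$. It need not be phased.

**Lemma 9.** *Suppose that a strategy gives notice $d\ge(2/\xi_{\min})\log T$, and let $X$ be either $\mathrm{Reg}$ or $\overline{\mathrm{Reg}}$. On the instances of Lemma 4, $X_0\ge cI-C$, and $X_\nu\ge cQ_\nu-C$ for $\nu\in\{0,1\}$.*

**Theorem 3.** *Suppose that Assumption 1 holds and $(2/\xi_{\min})\log T\le d\le\sqrt T$. Among strategies that give notice $d$, the minimax actual regret and the minimax steady-state regret are both $\Theta(\sqrt T)$.*

**Proof.** For the upper bound, run the ETC strategy of Section 4 with $\tau=\sqrt T$, and keep the uniform policy for $d$ further time units before committing. This adds at most $Cd$ to either regret.

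For the lower bound, take $\eta=\eta_0T^{-1/4}$. By Lemma 5, either $I\ge c\sqrt T$ or $Q_0+Q_1\ge c\sqrt T$. In both cases Lemma 9 gives $\max_\nu X_\nu\ge c\sqrt T-C$. $\blacksquare$

## 8 Conclusion

The $\sqrt T$ rate of explore-then-commit is optimal among crawlers that fix their rates a burn-in time in advance. Among crawlers whose phases merely last a burn-in time, it can be improved polynomially in steady-state regret, and to $O(\log^2T)$ in actual regret. The improvements disappear at phase lengths of order $T^{1/8}$ and $T^{1/4}$, respectively.

Some questions remain open. We have not determined how the constants depend on the number of pages or the bandwidth. In Part 2 of Theorem 2, the range $\ell<\sqrt{\log T}$ is not settled, because of the additive $\log T$ in the upper bound. Finally, we used a different algorithm for each regret, and we do not know whether one strategy is minimax optimal for both.

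## Appendix

### A Proof of Lemma 1

Direct calculation shows that $f_i(\rho_i^\star)-f_i(r_i)+f_i'(\rho^\star_i)(r_i-\rho_i^\star)$ equals the $i$th term of the last sum in (1). Summing over $i$, and using $f_i'(\rho_i^\star)=\lambda-g_i$ and $g_i\rho_i^\star=0$, proves (1).

Let $\hat\rho=\rho^\star(\hat\xi)$. By (1), concavity, and the optimality of $\hat\rho$ for $\hat\xi$,
$$\begin{aligned}c\|\rho^\star-\hat\rho\|^2\le D(\hat\rho)&\le\langle\nabla F(\hat\rho;\xi),\rho^\star-\hat\rho\rangle\\&\le\langle\nabla F(\hat\rho;\xi)-\nabla F(\hat\rho;\hat\xi),\rho^\star-\hat\rho\rangle\le C\|\hat\xi-\xi\|\,\|\rho^\star-\hat\rho\|.\end{aligned}$$
The last step holds because $f_i'(x)=\zeta_i\xi_i/(x+\xi_i)^2$ is Lipschitz in $(x,\xi_i)$ on $[0,R]\times[\xi_{\min},\xi_{\max}]$. This proves that $\rho^\star$ is Lipschitz and gives the quadratic bound. It follows that $f_i'(\rho_i^\star)$, $\lambda$, $g$ and $\gamma$ are Lipschitz too. $\blacksquare$

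### B Proof of Lemma 2

Fix a page and drop its index. Put $\delta(t)=\rho(t)-\rho^\circ$. The process $S$ jumps up with intensity $\rho(1-S)$ and down with intensity $\xi S$. Hence
$$\mathbb E\,S(H)-S(0)=\mathbb E\int_0^H\big[\rho^\circ-(\rho^\circ+\xi)S+\delta(1-S)\big]dt .$$
Multiply by $\chi=\zeta/(\rho^\circ+\xi)$, and use $\chi\delta(1-q(\rho))=f(\rho)-f(\rho^\circ)$. This gives
$$\zeta\,\mathbb E\int_0^HS\,dt=\mathbb E\int_0^Hf(\rho)\,dt-\chi\,\mathbb E\int_0^H\delta\,(S-q(\rho))\,dt-\chi\big(\mathbb E\,S(H)-S(0)\big).$$
Given everything up to time $t_k$, including the changes, the rate and length of phase $k$ are fixed. Within that phase, the conditional mean of $S(t_k+s)-q(\rho_k)$ is $(S(t_k)-q(\rho_k))e^{-(\rho_k+\xi)s}$. Integrating over each phase and summing over pages gives (2). $\blacksquare$

### C Proof of Lemma 3

Apply (2) with $\rho^\circ=\rho^\star$. Let $\rho^{(k)}$ be the rate vector of phase $k$, and put $\delta_k=\|\rho^{(k)}-\rho^\star\|$. Then
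$$\mathrm{Reg}\ge\overline{\mathrm{Reg}}-C'\,\mathbb E\sum_k\delta_k-C$$
for a constant $C'$. The last phase contributes at most $R$ to the sum. There are at most $T/\ell$ other phases, each of length at least $\ell$. Since $D(\rho^{(k)})\ge c\delta_k^2$, we have
$$C'\delta_k\le\frac\ell2D(\rho^{(k)})+\frac C\ell.$$
Summing proves the first claim.

If $\gamma(\xi)>0$ and $a$ is the active page, then $\delta_k=\sum_{i\ne a}\rho_{i,k}$. So (1) gives $D(\rho^{(k)})\ge\gamma(\xi)\delta_k$. When $\gamma(\xi)\ge2C'/\ell$, the last display therefore holds without the term $C/\ell$. $\blacksquare$

### D Proof of Lemma 4

By Assumption 1, some page $j$ is active at one interior point and inactive at another. Move along the segment from the former to the latter, and let $\xi^\circ$ be the first point at which $j$ is inactive. By continuity, $\rho^\circ=\rho^\star(\xi^\circ)$ has $\rho_j^\circ=0$, and $g_j(\xi^\circ)=0$. Thus $\lambda(\xi^\circ)=\zeta_j/\xi_j^\circ$.

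Obtain $\xi^0$ and $\xi^1$ from $\xi^\circ$ by adding and subtracting $\eta$ in coordinate $j$. Both lie in $\Xi$ for small $\eta_0$. At $\xi^0$, the policy $\rho^\circ$ still satisfies the optimality conditions, and
$$g_j(\xi^0)=\frac{\zeta_j}{\xi_j^\circ}-\frac{\zeta_j}{\xi_j^\circ+\eta}\ge c\eta .$$
At $\xi^1$, moving rate $x\le R/m$ from the largest coordinate of $\rho^\circ$ to page $j$ raises $F$ by at least $c\eta x-Cx^2$. Take $x$ to be a small multiple of $\eta$, and write $\rho^1=\rho^\star(\xi^1)$. Since $F(\rho^\circ;\xi^1)=F(\rho^\circ;\xi^\circ)\ge F(\rho^1;\xi^\circ)$, we get
$$c\eta^2\le F(\rho^1;\xi^1)-F(\rho^\circ;\xi^1)\le F(\rho^1;\xi^1)-F(\rho^1;\xi^\circ)\le C\eta\rho^1_j .$$
Hence $\rho_j^1\ge c\eta$.

For the last claim, note that some interior point has at least two active pages. Otherwise $\rho^\star$ would be continuous and vertex-valued on the interior, hence constant. Move from such a point towards an interior point with one active page, and let $\xi^\circ$ be the first point with a single active page $a$. Some page $j\ne a$ is active along a sequence tending to $\xi^\circ$, so $g_j(\xi^\circ)=0$.

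Now raise the change rates of all pages other than $a$ and $j$ by a small constant. This preserves $\rho^\circ$ and $\lambda$, and makes the gaps of those pages positive. The construction above then gives $\gamma(\xi^0)\ge c\eta$. $\blacksquare$

### E Proof of Lemma 5

Let $P_\nu$ be the law under $\xi^\nu$ of the crawler's history up to $T$, including its independent randomness. Given the past history, the time and page of the next refresh have the same law under both instances. So does the bit returned, unless the page is $j$ and has been refreshed before.

In that case, let $w$ be the time since its previous refresh. The changes of page $j$ in this interval have not affected the history, so the probability of seeing no change is $p_\nu=e^{-\xi_j^\nu w}$. As $|p_0-p_1|\le2\eta wp_1$, the divergence between the two laws of the bit is at most
$$\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{4\eta^2w^2}{e^{2\alpha w}-1}\le C\eta^2e^{-\alpha w}.$$
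Refreshes of page $j$ have intensity $\rho_j(t)$, so the chain rule gives $\mathrm{KL}(P_0\|P_1)\le C\eta^2I$. For small $c_*$, Pinsker's inequality yields $\int\min\{dP_0,dP_1\}\ge1/2$.

Let $J=\int_0^T\rho_j\,dt$ and $J_1=T\rho_j^\star(\xi^1)$. On every history, $J^2+(J-J_1)^2\ge J_1^2/2$. Integrating against $\min\{dP_0,dP_1\}$ gives $Q_0+Q_1\ge J_1^2/(4T)\ge cT\eta^2$. $\blacksquare$

### F Proof of Lemma 6

All expectations are under $\xi^0$. For $n\in\{1,2\}$, put $V_n=\mathbb E\int_0^T\rho_j(t)^n\,dt$. By (1) and Lemma 4,
$$V_1\le C\,\overline{\mathrm{Reg}}_0/\eta,\qquad V_2\le C\,\overline{\mathrm{Reg}}_0.\tag{8}$$
For an arbitrary strategy, each refresh of page $j$ contributes at most $1/(2\alpha)$ to $\int Y^2dt$, and the expected number of such refreshes is $V_1$. By the Cauchy–Schwarz inequality, $I\le\sqrt{V_2V_1/(2\alpha)}$. With (8), this proves the claim for all strategies.

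Now let the strategy be $\ell$-phased, and put $Y_k=Y(t_k)$, so that $Y_0=0$. Within phase $k$, $Y(t_k+s)^n$ is at most $Y_k^ne^{-n\alpha s}$ plus the sum of $e^{-n\alpha(t_k+s-y)}$ over the refresh times $y\in(t_k,t_k+s]$ of page $j$. Conditioning on the history $\mathcal H_k$ at the start of the phase gives
$$\mathbb E\big[Y(t_k+s)^n\mid\mathcal H_k\big]\le Y_k^ne^{-n\alpha s}+\frac{\rho_{j,k}}{n\alpha}.\tag{9}$$
Write $\sum'$ for a sum over all phases except the last. The length of a phase, and whether it is the last, are known at its start. Let $G=\mathbb E\sum_kY_k^2$, which is finite. Taking $n=2$ and $s=\ell_k\ge\ell\ge1$ in (9) gives
$$G\le e^{-2\alpha}G+\frac1{2\alpha}\mathbb E\,{\sum_k}'\rho_{j,k}\le e^{-2\alpha}G+\frac{V_1}{2\alpha\ell}.$$
So $G\le CV_1/\ell$. Now integrate (9) with $n=1$ and apply the Cauchy–Schwarz inequality:
$$\alpha I\le V_2+\mathbb E\sum_k\rho_{j,k}Y_k\le V_2+R+\Big(G\;\mathbb E\,{\sum_k}'\rho_{j,k}^2\Big)^{1/2}\le V_2+R+\frac{C\sqrt{V_1V_2}}\ell .$$
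Substituting (8) completes the proof. $\blacksquare$

### G Proof of Lemma 7

Condition on the refresh times, and suppose that page $i$ has $n\ge1$ usable intervals. Their bits are independent, and $\hat p$ has mean $\varphi(\xi_i)$, where $\varphi(x)=\frac1n\sum_ke^{-xw_k}$. On $[\xi_{\min},\xi_{\max}]$ we have $\varphi'\le-c$. Also, $\varphi(\hat\xi_i)$ is the projection of $\hat p$ onto an interval containing $\varphi(\xi_i)$. Hence $c|\hat\xi_i-\xi_i|\le|\hat p-\varphi(\xi_i)|$.

By Hoeffding's inequality, the conditional probability that $|\hat\xi_i-\xi_i|\ge x$ is at most $2e^{-cnx^2}$. This also holds for $n=0$. We may assume $x\le\xi_{\max}$. Averaging over $n$ then gives the bound
$$2\big(1-p+pe^{-cx^2}\big)^B\le2e^{-c'Bpx^2}.$$
A union bound over pages gives the tail estimate, and integrating it gives the moments.

For the uniform policy, take $\lfloor\tau/2\rfloor$ disjoint windows $(t,t+2]$. A window contains a usable interval for page $i$ if the page is refreshed in $(t,t+\frac12]$ and in $(t+1,t+2]$, but not in $(t+\frac12,t+1]$. These events are independent across windows, and each has probability at least $c$. $\blacksquare$

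### H Proof of Lemma 8

Let $\bar q=R/(R+\xi_{\min})<1$, and choose $h\in(0,1]$ with $e^{-\xi_{\max}h}\ge(1+\bar q)/2$. Put $\omega=\|\hat\xi-\xi\|$ and $\theta=\kappa/\ell$. Let $\rho'$ be the nudged vector. It lies in $\Delta_R$ because $\hat\rho_a\ge R/m\ge\theta$.

Apply (2) with $\rho^\circ=\hat\rho$. Apart from $Z$, only the nudged phases contribute to $\mathbb E\,U_H-HF(\hat\rho)$. A complete nudged phase starting at time $t$ contributes
$$\ell\big(F(\rho')-F(\hat\rho)\big)+\theta\beta_a\big(S_a(t)-q_a(\rho_a')\big)-\theta\beta_b\big(S_b(t)-q_b(\rho'_b)\big),\tag{10}$$
where $\beta_a,\beta_b\in[c,C]$ are deterministic. An incomplete one contributes at least $-C$. The event $E$ that a given block is nudged has probability $1-e^{-\hat\rho_ah}\ge c$. We bound the three terms of (10) in expectation given $E$.

*First term.* Under $\hat\xi$, we have $f_b'(\hat\rho_b)-f_a'(\hat\rho_a)=-\gamma(\hat\xi)\ge-\theta$. Taylor's theorem gives $F(\rho')-F(\hat\rho)\ge-C_2\theta(\theta+\omega)$, with $C_2$ independent of $\kappa$. So the first term is at least $-C_2\kappa(\theta+\omega)$.

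*Second term.* On $E$, page $a$ is fresh at time $t$ if it did not change in $(t-h,t]$. That event is independent of $E$ and has probability at least $(1+\bar q)/2$. Since $q_a(\rho_a')\le\bar q$, the second term has conditional mean at least $c_2\theta$, with $c_2$ independent of $\kappa$.

*Third term.* The event $E$ depends only on the refreshes of page $a$ in the first phase of the block, where the rates are fixed. It is therefore independent of $S_b(t)$. The rate of page $b$ never exceeds $\rho_b'$, so $y(s)=\mathbb E\,S_b(s)$ satisfies $y'\le\rho_b'(1-y)-\xi_by$. Hence $y(t)\le q_b(\rho'_b)+e^{-\xi_{\min}t}$, and the third term has conditional mean at least $-Ce^{-\xi_{\min}t}$. These exponentials sum to at most $C$ over all blocks.

Fix $\kappa=\min\{R/m,\ c_2/(2C_2)\}$. The first two terms then total at least
$$\frac{c_2\kappa}{2\ell}-C_2\kappa\omega\ \ge\ \frac{c_2\kappa}{4\ell}-C\ell\omega^2.$$
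The number of complete blocks lies between $H/(2\ell)-1$ and $H/(2\ell)$. Therefore
$$\mathbb E\,U_H\ge HF(\hat\rho)+H\big(c/\ell^2-C\omega^2\big)-C.$$
Finally, $F(\hat\rho)\ge F^\star-C\omega^2$ by Lemma 1. $\blacksquare$

### I Proof of Lemma 9

Fix either instance. Along each history, let $x_i$ solve
$$x_i'=\rho_i(1-x_i)-\xi_ix_i,\qquad x_i(0)=0.$$
Fix $t$, and let $\mathcal G$ contain everything up to time $(t-d)_+$. Given $\mathcal G$, the rates on $[0,t]$ are fixed. So $\mathbb E[S_i(s)\mid\mathcal G]$ solves the same linear equation as $x_i$ for $s\in[(t-d)_+,t]$. It follows that
$$|\mathbb E\,S_i(t)-\mathbb E\,x_i(t)|\le e^{-\xi_{\min}d}\le1/T.\tag{11}$$

Define $r_i=\xi_ix_i/(1-x_i)$ and $v_i=-\log(1-x_i)$. Since $0\le x_i\le R/(R+\xi_i)$, we have
$$0\le r_i\le R,\qquad\zeta_ix_i=f_i(r_i),\qquad0\le v_i\le r_i/\xi_i,\qquad\rho_i=r_i+v_i' .$$
In particular, $\int_0^T(R-\sum_ir_i)\,dt=\sum_iv_i(T)\ge0$. By (11) and (1),
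$$\mathrm{Reg}\ge\mathbb E\int_0^T\big(F^\star-F(r)\big)dt-C\ge c\,\mathbb E\int_0^T(r_j-\rho_j^\star)^2dt-C.\tag{12}$$
The integrals of $r_j$ and $\rho_j$ differ by $v_j(T)\le C$. The Cauchy–Schwarz inequality and (12) therefore give $\mathrm{Reg}_\nu\ge cQ_\nu-C$. The bound $\overline{\mathrm{Reg}}_\nu\ge cQ_\nu$ was noted in Section 3.2.

Now work under $\xi^0$, where $\rho_j^\star=0$. Let $\psi(t)=e^{-\alpha t}$ for $t\ge0$, and let $z=\psi*\rho_j$ be the convolution on $[0,\infty)$. Refreshes before time $t-d$ contribute at most $e^{-\alpha d}\le1/T$ to $Y(t)$. As in (9), $\mathbb E[Y(t)\mid\mathcal G]\le z(t)+1/T$.

The rate $\rho_j(t)$ is $\mathcal G$-measurable. Moreover, $\rho_j=z'+\alpha z$ and $0\le z\le R/\alpha$. Hence
$$I\le R+\mathbb E\int_0^T\rho_jz\,dt=R+\mathbb E\Big[\frac{z(T)^2}2+\alpha\int_0^Tz^2dt\Big]\le C+\alpha\,\mathbb E\int_0^Tz^2dt .$$
By Young's inequality, $\int_0^Tz^2\le\alpha^{-2}\int_0^T\rho_j^2$. With (8), this gives $\overline{\mathrm{Reg}}_0\ge cI-C$.

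For the actual regret, substitute $\rho_j=r_j+v_j'$ and integrate by parts:
$$0\le z=\psi*r_j+v_j-\alpha\,\psi*v_j\le\psi*r_j+r_j/\xi_{\min}.$$
Young's inequality now gives $\int_0^Tz^2\le C\int_0^Tr_j^2$. With (12), this yields $\mathrm{Reg}_0\ge cI-C$. $\blacksquare$
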